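# SHARP LIMITS TO ROBUSTNESS IN A NEIGHBORHOOD OF THE MODEL

Claude

*Autonomous unpublished manuscript*

The mean of a distribution on a finite-dimensional normed space is considered in a model which bounds the $L^p$ norms of the centered linear forms by $h(p)$, where $h(p)\to\infty$. We determine, up to constants, the best modulus of continuity that can be guaranteed for a Fisher consistent functional on a fixed total variation neighborhood of the model, uniformly over the dimension and the norm. At distance $\delta$, with the functional allowed to depend on $\delta$, it is $\delta^{1/2}/\sum_{2\le p\le\delta^{-1/2}}1/h(p)$. Thus the square root can be improved exactly under Carleman's condition. For the sub-Gaussian model the answer is $\delta^{3/4}$, and it becomes $\delta^{2/3}$ in the Prokhorov distance. If the bias has to stay bounded, the square root is never improved. The upper bounds hold for every norm; the lower bounds use specially constructed norms.

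**1. Introduction and motivation.** Hampel (1971) distinguishes robustness at a distribution from robustness in a neighborhood of it, and derives both from continuity of a functional. His theory is qualitative. We ask how good the continuity can be made, and find that in high dimensions the two notions have different answers.

At the model the answer is known. Minimum distance functionals inherit the modulus of continuity of the parameter within the model (Donoho and Liu (1988)). For the mean this modulus can be bounded in terms of the tails alone, whatever the dimension and the norm (Steinhardt, Charikar and Valiant (2018); Zhu, Jiao and Steinhardt (2022)). If a sub-Gaussian distribution is altered by a fraction $\delta$ of gross errors, the estimate need move only by $O(\delta\sqrt{\log(1/\delta)})$.

But the reason for using a robust estimator is that the true distribution is already contaminated, say by a fixed fraction $\varepsilon$. One would like a further small change to have an equally small effect there. We show that this cannot be guaranteed, and find the exact order of what can. It is governed by the partial sums of the series which Carleman (1926) introduced for the moment problem (Theorem 3). Behind this lies a sharp trade-off between bias and continuity (Theorems 1 and 2). Moreover, rounding and gross errors, the two deviations which the Prokhorov distance combines, are together strictly worse than gross errors alone. In the sub-Gaussian model the best exponent falls from $\frac34$ to $\frac23$ (Theorem 4).

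The closest earlier work known to us is the following.

- He and Simpson (1993) showed that local linearity has a price in contamination bias.
- Iverson, Kamath, Mouzakis and Smith (2026) give nearly sharp bounds for the effect of altering part of a Gaussian sample. One of their two samples is clean, and apart from a linear term their lower bound vanishes as the sample size grows. Ours persist for infinite samples.
- Chakraborty, Luo and Barber (2026) study minimax risk under a bound on the effect of one observation.
- For Euclidean norms the exponent $\frac12$ is suggested by the Hölder extension theorem of Minty (1970). Theorem 1 reaches it in every norm and passes it for light tails.

Several tools are borrowed. Kothari, Manurangsi and Velingker (2022) and Alabi et al. (2023) stabilize outlier weights by a strictly convex criterion, and Brown, Hopkins and Smith (2023) average over many thresholds. Our criterion is the log-optimal one, for which see Larsson, Ramdas and Ruf (2025). Norms built from graphs are a familiar obstruction to Lipschitz extension; compare Naor and Rabani (2017). We also use tree-indexed Markov chains (Benjamini and Peres (1994)) and the mod 2 homology cover, as in Arzhantseva, Guentner and Špakula (2012).

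The results concern functionals, and say nothing about sample size or computation. They are sharp for the worst norm. The spaces in the lower bounds depend on $\delta$, have enormous dimension, and are not Euclidean. For the Euclidean norm we prove only upper bounds.

**2. Definition and some properties of the model.** Let $\Omega$ be a finite-dimensional real normed space. The letter $f$ always denotes a linear form of norm at most 1, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. A *profile* is a nondecreasing function $h:\{2,3,\dots\}\to[1,\infty]$ with $h(2)=1$ and $h(p)\to\infty$. The model $\mathscr M$ consists of all distributions $F$ on $\Omega$, with mean $\mu(F)$, such that $Y\sim F$ satisfies
$$\|f(Y-\mu(F))\|_p\le h(p)\qquad\text{for all } f \text{ and } p .$$
The sub-Gaussian model is $h(p)=(p/2)^{1/2}$. Put
$$H(t)=\min_p e^{t/p}h(p),\qquad I(\Lambda)=\int_0^\Lambda\frac{dt}{H(t)},\qquad S(\Lambda)=\sum_{2\le p\le\Lambda}\frac1{h(p)} .$$
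The function $H$ increases from $H(0)=1$ to $\infty$. It satisfies $H(t)\le e^{t/2}$, and $H(t)\le e\,h(p)$ for $t\le p$. Hence, for $\Lambda\ge1$,
$$\max\{\tfrac12,\ \Lambda/H(\Lambda)\}\le I(\Lambda)\le\Lambda. \tag{1}$$

LEMMA 1. *For $\Lambda\ge2$ one has $S(\Lambda)/e\le I(\Lambda)\le7S(\Lambda)$.*

PROOF. The first inequality follows by integrating over the intervals $[p-1,p]$. For the second, write $1/H(t)=\max_p e^{-t/p}/h(p)$. A term with $p>\Lambda$ is at most $1/h(\lfloor\Lambda\rfloor)\le3S(\Lambda)/\Lambda$. A term with $p\le\Lambda$ is at most $e^{-t/(2q)}/h(q)$ for each integer $q$ in $(p/2,p]$, and there are at least $p/2$ of these. It is therefore at most $\sum_{2\le q\le\Lambda}(2/q)e^{-t/(2q)}/h(q)$, whose integral over $t>0$ is $4S(\Lambda)$. ∎

**3. Moduli of continuity.** Let $\tau(F,G)=\sup_A|F(A)-G(A)|$, let $\pi\le\tau$ be the Prokhorov distance, and let $\rho$ stand for either. If $\rho(G,G')\le\delta$, there are $X\sim G$ and $X'\sim G'$ which are *close* with probability at least $1-\delta$. Here close means $X=X'$ for $\rho=\tau$, and $\|X-X'\|\le\delta$ for $\rho=\pi$ (Strassen (1965)). The converse also holds.

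Fix $\varepsilon\in(0,\frac12)$ and put $\beta=(1-2\varepsilon)/4$. Unless otherwise stated, the constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\varepsilon$. Let $\mathscr N_\rho$ be the set of all $G$ with $\rho(F,G)\le\varepsilon$ for some $F\in\mathscr M$.

DEFINITION. A functional $T:\mathscr N_\rho\to\Omega$ is Fisher consistent iff $T=\mu$ on $\mathscr M$. The bias and the modulus of a functional are
$$b_\rho(T)=\sup\{\|T(G)-\mu(F)\|:F\in\mathscr M,\ \rho(F,G)\le\varepsilon\},$$
$$\omega_\rho(T,\delta)=\sup\{\|T(G)-T(G')\|:G,G'\in\mathscr N_\rho,\ \rho(G,G')\le\delta\}.$$
The best modulus is
$$\omega^*_\rho(\delta)=\sup_\Omega\ \inf_T\ \omega_\rho(T,\delta),$$
the infimum being over all Fisher consistent functionals. No equivariance is required.

Clearly $\omega_\tau\le\omega_\pi$. Dividing the segment from $F$ to $G$ into $\lceil\varepsilon/\delta\rceil$ equal parts shows that, for Fisher consistent $T$ and $\delta\le\frac12$,
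$$\delta\,b_\tau(T)\le\omega_\tau(T,\delta). \tag{2}$$

The link with sequences of estimators is direct. If $\{T_n\}$ is consistent for $T$ on $\mathscr N_\rho$, the Prokhorov distance between the laws of $T_n$ under $G$ and $G'$ tends to $\min\{1,\|T(G)-T(G')\|\}$. Our lower bounds therefore apply to the uniformity in $n$ which Hampel's definition demands. Conversely, the functionals constructed below for $\rho=\pi$ are uniformly continuous, so they extend continuously to all distributions. By Theorems 2 and 4 of Hampel (1971), the extensions define robust and $\Pi$-robust sequences.

**4. Construction of stable functionals.** Fix $\Lambda\ge1$ and write $I=I(\Lambda)$. Put $\lambda=1$ if $\rho=\tau$. If $\rho=\pi$, put $\lambda=\sup_p p/h(p)$ and assume that it is finite. Let $t_0=\log(4/\beta)$ and $u_0=e^{-\Lambda-t_0-2}$.

Given $G\in\mathscr N_\rho$, let $X_1,X_2$ be independent with law $G$, and let $Z=X_1-X_2$. Call a Borel function $u:\Omega\to[u_0,1]$ *admissible* if
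$$\mathbb E[(u(Z)-u_0)\psi(Z)]\le1\quad\text{for all}\quad\psi(z)=\tfrac12\max\Big\{1,\frac{|f(z)|}{3h(p)}\Big\}^p,\qquad h(p)<\infty.$$
The admissible functions form a nonempty closed bounded convex set in $L^2$. Hence $\mathbb E\log u(Z)$ has an almost surely unique maximizer $u=e^{-\ell}$. Differentiating along segments gives
$$\mathbb E[\tilde u(Z)e^{\ell(Z)}]\le1\qquad\text{for every admissible }\tilde u. \tag{3}$$

Choose $F\in\mathscr M$ with $\rho(F,G)\le\varepsilon$, and let $Y\sim F$ be close to $X\sim G$ on an event $K$ of probability at least $1-\varepsilon$. Let $G'\in\mathscr N_\rho$ with $\rho(G,G')\le\delta\le1$, and let $X'\sim G'$ be close to $X$ on an event $E$ of probability at least $1-\delta$. Primes refer to $G'$, and the subscripts 1, 2 to independent copies of these couplings.

LEMMA 2. (i) $\mathbb E[e^{\ell(Z)};K_1\cap K_2]\le1$.

(ii) *The variable $\Delta=(\ell(Z)-\ell'(Z'))1_{E_1\cap E_2}$ satisfies $\|\Delta\|_2\lesssim(\lambda\delta)^{1/2}+\lambda\delta$.*

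PROOF. (i) We have $\|f(Z)1_{K_1\cap K_2}\|_p\le2h(p)+1\le3h(p)$. So $\tilde u(Z)=u_0+(1-u_0)P(K_1\cap K_2\mid Z)$ is admissible, and (3) applies.

(ii) On $E_1\cap E_2$ we have $\psi(Z)\le e^{\lambda\delta}\psi(Z')$. This is trivial for $\tau$, and for $\pi$ it holds because $\log\psi$ has Lipschitz constant at most $\lambda/3$. Hence
$$\tilde u(Z)=u_0+e^{-\lambda\delta}\,\mathbb E[(u'(Z')-u_0)1_{E_1\cap E_2}\mid Z]$$
is admissible for $G$, and (3) gives $\mathbb E[e^{\Delta};E_1\cap E_2]\le e^{\lambda\delta}$. By symmetry the same holds for $-\Delta$. Thus $\mathbb E\cosh\Delta\le e^{\lambda\delta}+2\delta\le e^{3\lambda\delta}$. Since $\cosh\sqrt x$ is convex, $\cosh\|\Delta\|_2\le e^{3\lambda\delta}$. ∎

The function $\ell$ measures how outlying a pair of observations is. We turn it into a weight for one observation:
$$q_s(x)=P\{\ell(x-X_2)\le s+t_0\},\qquad\Phi(q)=\min\{1,(q-\tfrac12)_+/\beta\},$$
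$$w(x)=\frac2I\int_0^{\Lambda/2}\Phi(q_s(x))\,\frac{ds}{H(2s)} .$$
Then $0\le w\le1$. If $G\in\mathscr M$, then $u\equiv1$ is admissible, so $w(X)=1$ almost surely.

LEMMA 3. *For each $f$ there are nonnegative functions $g_0,g_1,\dots$ of $X$, with $\sum_k\|g_k\|_2\lesssim1$, such that $V=|f(X-\mu(F))|$ satisfies*
$$\frac{V}{H(2s)}\lesssim1+g_{\lfloor s\rfloor}\qquad\text{whenever }0\le s\le\Lambda/2\text{ and }q_s(X)>\tfrac12 .$$

PROOF. Take $X=X_1$. For an integer $0\le k\le\Lambda/2$ let $B_k=\{q_{k+1}(X_1)>\frac12\}$, and put $c_0=1+\beta^{-1/2}$. By Chebyshev's inequality, $|f(X_2-\mu(F))|>c_0$ has probability at most $\varepsilon+\beta$. So, given $X_1$ and on $B_k$, there is probability at least $\frac12-\varepsilon-\beta=\beta$ that both $|f(Z)|\ge V-c_0$ and $\ell(Z)\le k+1+t_0$. The latter inequality gives $u(Z)-u_0\ge e^{-k-t_0-2}$. Admissibility now yields
$$\mathbb E\Big[\Big(\frac{(V-c_0)_+}{3h(p)}\Big)^p;B_k\Big]\le Ce^{k}.$$
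Choose $p$ with $H(2k)=e^{2k/p}h(p)$ and put $V_k=(V-c_0)_+/(3H(2k))$. Then $\mathbb E[V_k^p;B_k]\le Ce^{-k}$. Since $p\ge2$, the function $g_k=V_k1\{V_k>1\}1_{B_k}$ has $\|g_k\|_2^2\le Ce^{-k}$. Put $g_k=0$ for $k>\Lambda/2$. If $\lfloor s\rfloor=k$ and $q_s(X)>\frac12$, then $B_k$ occurs, and $V/H(2s)\le c_0+3+3g_k$. ∎

Write $\mu=\mu(F)$ and
$$m(G)=\mathbb E\,w(X),\qquad N=\mathbb E[w(X)(X-\mu)],\qquad N'=\mathbb E[w'(X')(X'-\mu)].$$
Both $N$ and $N'$ are centered at the same point $\mu$.

LEMMA 4. (i) *$m(G)\ge\frac14$ and $\|N\|\lesssim\Lambda/I$.*

(ii) $|m(G)-m(G')|\lesssim\delta+((\lambda\delta)^{1/2}+\lambda\delta)/I$.

(iii) *If $\delta\le\min\{\beta,1/\lambda\}$, then $\|N-N'\|\lesssim((\lambda\delta)^{1/2}+\delta\Lambda)/I$.*

PROOF. (i) Put $r(x)=P\{K_2,\ \ell(x-X_2)>t_0\}$. Lemma 2(i) gives $P\{K_1,\ r(X_1)>\beta\}\le e^{-t_0}/\beta=\frac14$. So $r(X_1)\le\beta$ with probability at least $\frac14$. In that case $q_0(X_1)\ge1-\varepsilon-\beta=\frac12+\beta$, and $w(X_1)=1$. The bound on $N$ follows from Lemma 3, which gives
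$$I\,w(X)V\lesssim\Lambda+\textstyle\sum_kg_k. \tag{4}$$

(ii) On $E_1$,
$$|q_s(X_1)-q'_s(X_1')|\le\delta+P\{E_2,\ s+t_0\text{ lies between }\ell(Z)\text{ and }\ell'(Z')\mid X_1,X_1'\}. \tag{5}$$
Integrate in $s$, using that $\Phi$ is Lipschitz and $H\ge1$. This gives $|m(G)-m(G')|\lesssim\delta+\mathbb E|\Delta|/I$, and Lemma 2(ii) applies.

(iii) Let $F'\in\mathscr M$ be within $\varepsilon$ of $G'$. Joining three couplings, we get $Y\sim F$ and $Y'\sim F'$ with $\|Y-Y'\|\le1$ on an event of probability at least $1-2\varepsilon-\beta=3\beta$. Chebyshev's inequality then gives $\|\mu(F)-\mu(F')\|\lesssim1$. Hence Lemma 3 and (4) hold for $G'$ with $V'=|f(X'-\mu)|$. Put $g=\sum_k(g_k+g'_k)$, so that $\|g\|_2\lesssim1$.

By (4) and Schwarz's inequality, the complement of $E$ contributes $\lesssim(\delta\Lambda+\delta^{1/2})/I$ to $|f(N-N')|$. The event $E$ contributes at most $\delta+\mathbb E[V|w(X)-w'(X')|;E]$.

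The difference $\Phi(q_s(X))-\Phi(q'_s(X'))$ vanishes unless $q_s(X)>\frac12$ or $q'_s(X')>\frac12$. Since $V\le V'+1$ on $E$, in both cases $V/H(2s)\lesssim1+g$. So (5) gives
$$I\,\mathbb E[V|w(X)-w'(X')|;E]\lesssim\mathbb E[(1+g)(\delta\Lambda+|\Delta|)]\lesssim\delta\Lambda+(\lambda\delta)^{1/2}.$$
Finally $\delta\le\delta\Lambda/I$ by (1). ∎

THEOREM 1. *Let $\Lambda\ge1$ and $\lambda\le4I(\Lambda)$; the latter is automatic for $\rho=\tau$. On every $\Omega$ there is a Fisher consistent functional $T$ with*
$$b_\rho(T)\lesssim H(\Lambda),\qquad\omega_\rho(T,\delta)\lesssim\frac{(\lambda\delta)^{1/2}+\delta\Lambda}{I(\Lambda)}\quad\text{for all }\delta\le\min\{\beta,1/\lambda\}.$$

PROOF. First apply the construction with $\Lambda=1$ and with the profile which is infinite for $p>2$. Its model contains $\mathscr M$, and its $\lambda$ is at most 2. Let $T_0(G)=\mathbb E[w(X)X]/m(G)$ be the resulting weighted mean. It is Fisher consistent, and Lemma 4 gives
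$$b_\rho(T_0)\lesssim1,\qquad\omega_\rho(T_0,\delta)\lesssim\delta^{1/2}\quad(\delta\le\beta). \tag{6}$$

Now return to the given $\Lambda$ and $h$. In the weighted mean, a change of the denominator would be multiplied by the bias, so we smooth the denominator. By Lemma 4(ii) and $\lambda\le4I$,
$$|m(G)-m(G')|\le C_1\big(\rho(G,G')+\lambda/I^2\big)\qquad\text{on }\mathscr N_\rho .$$
Hence $\tilde m(G)=\inf_{G'\in\mathscr N_\rho}\{m(G')+C_1\rho(G,G')\}$ is $C_1$-Lipschitz, and $\frac14\le\tilde m\le m\le\tilde m+C_1\lambda/I^2$. Define
$$T(G)=T_0(G)+\frac{\mathbb E[w(X)(X-T_0(G))]}{\tilde m(G)} .$$
This is Fisher consistent, and
$$T-\mu=\frac N{\tilde m}+\Big(1-\frac m{\tilde m}\Big)(T_0-\mu).$$
The bias is $\lesssim1+\Lambda/I\lesssim H(\Lambda)$. Subtracting the same identity for $G'$, with the same $\mu$, we get
$$\|T(G)-T(G')\|\lesssim\|N-N'\|+\delta\|N\|+|m(G)-m(G')|+\delta+\lambda\delta^{1/2}/I^2 .$$
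Every term has the required order, by Lemma 4 and $\lambda^{1/2}\le4I$. ∎

**5. A lower bound for gross errors.** We shall attach a contaminated distribution to each vertex of a graph, and let the observations be flows on the graph. The clean observations at a vertex $b$ have a source at $b$. A functional of small bias must reproduce this source, and that forces it to change along some edge. The difficulty is to make neighboring distributions nearly equal while the clean parts keep light tails.

Let $\Gamma$ be a finite $D$-regular graph. A *flow* is a real function on ordered pairs of adjacent vertices with $x(b,b')=-x(b',b)$. Put $\operatorname{div}x(b)=D^{-1}\sum_{b'\sim b}x(b,b')$. Given $R,\eta>0$, we call the linear forms
$$x(b,b'),\qquad(R/\eta)\operatorname{div}x(b)$$
the *coordinates* of $x$. Given $C_2\ge1$, let $\Omega$ be the space of flows, normed by the largest absolute coordinate divided by $C_2$.

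LEMMA 5. *Suppose that distributions $F_b,G_b$ on $\Omega$ are given for each vertex $b$, such that*

(a) *under $F_b$, each centered coordinate has $L^p$ norm at most $C_2h(p)$ for all $p$;*

(b) *$\operatorname{div}\mu(F_b)(b)\ge3\eta/4$;*

(c) *$\tau(F_b,G_b)\le\varepsilon$, and $\rho(G_b,G_{b'})\le\delta$ for adjacent $b,b'$.*

*Then every $T$ with $b_\tau(T)\le R/(4C_2)$ has $\omega_\rho(T,\delta)\ge\eta/C_2$.*

PROOF. The dual unit ball is the absolutely convex hull of the coordinates divided by $C_2$. So $F_b\in\mathscr M$, by (a) and Minkowski's inequality. Put $t_b=T(G_b)$. The bias bound and (b) give $\operatorname{div}t_b(b)\ge\eta/2$. By antisymmetry, the average of $(t_b-t_{b'})(b,b')$ over all ordered adjacent pairs is twice the average of $\operatorname{div}t_b(b)$. It is thus at least $\eta$. ∎

The divergences of a flow sum to zero, so the sources need sinks. The following chain carries the flow from a likely state 0 to a distant sink $M$.

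LEMMA 6. *Let $M\ge1$ and $1=A_0\le A_1\le\dots\le A_M$, and put*
$$R=A_M,\qquad\eta=\frac{\varepsilon}{8\sum_{i<M}1/A_i}. \tag{7}$$
*There are a reversible chain $Q$ on $\{0,\dots,M\}$, with rational transition probabilities and rational stationary law $\nu$, and an antisymmetric function $a(i,j)$, such that*

(i) *$\nu_0\ge1-\varepsilon$ and $\nu_M\ge\varepsilon/4$;*

(ii) *$|a(i,j)|\le A_i$ and $\sum_jQ(i,j)a(i,j)=\eta\,d(i)$, where $d(i)=1-1\{i=M\}/\nu_M$;*

(iii) *after $n\ge1$ steps from 0, the chain is in a state $\ge i$ with probability at most $2e^{-i^2/(2n)}$.*

PROOF. For $i<M$ let $c_i$ be the least integral power of 2 which is at least $\eta/A_i$. The $c_i$ are nonincreasing, with sum at most $\varepsilon/4$. Put $\nu_i=c_{i-1}+c_i$ for $0<i<M$, choose a rational $\nu_M\in[\varepsilon/4,\varepsilon/2]$, and give the remaining mass to 0. Let $Q(i,i+1)=c_i/\nu_i$ and $Q(i+1,i)=c_i/\nu_{i+1}$; otherwise the chain stays where it is. Put
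$$a(i,i+1)=-a(i+1,i)=\eta(\nu_0+\dots+\nu_i)/c_i,$$
and $a=0$ elsewhere. Then (i) holds, and (ii) follows by substitution.

In the interior states the chain moves up with probability at most $\frac12$, and down otherwise. For $\kappa>0$, the function $\phi(i)=\cosh\kappa i$ therefore satisfies $Q\phi\le\phi\cosh\kappa$ there, and also at 0 and $M$. Markov's inequality with $\kappa=i/n$ gives (iii). ∎

LEMMA 7. *For all $D\ge3$ and $L\ge1$ there are a finite $D$-regular graph $B$ of girth greater than $4L+1$ and a random labeling $\xi$ of its vertices by $\{0,\dots,M\}$, with the following property. On each ball of radius $2L$, the label of the center has law $\nu$, and the remaining labels are generated outwards by independent transitions according to $Q$.*

PROOF. Finite $D$-regular graphs of arbitrarily large girth exist (Erdős and Sachs (1963)). Let $B_0$ be one with girth greater than $4L+1$. Take a finite set $\mathscr Y$, divided into classes $\mathscr Y_i$ of relative sizes $\nu_i$. Let an involution exchange $c_i|\mathscr Y|$ points of $\mathscr Y_i$ with as many of $\mathscr Y_{i+1}$, for each $i<M$, and fix the other points. Conjugate it by a uniformly chosen permutation which preserves the classes. The resulting random involution sends any given point of $\mathscr Y_i$ into $\mathscr Y_j$ with probability $Q(i,j)$.

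Let $\Theta$ be the finite set of all assignments $\theta=(\theta_e)$ of such conjugates to the edges of $B_0$. The vertices of $B$ are the pairs $(v,\sigma)$, with $v\in B_0$ and $\sigma\in\mathrm{Sym}(\mathscr Y)^\Theta$. For each edge $e=\{v,v'\}$, join $(v,\sigma)$ to $(v',(\theta_e\sigma_\theta)_{\theta})$. This graph covers $B_0$, so its balls of radius $2L$ project isomorphically.

Draw $\theta\in\Theta$ and $y\in\mathscr Y$ uniformly and independently, and label $(v,\sigma)$ by the class of $\sigma_\theta(y)$. At a given center, $\sigma_\theta(y)$ is uniform and independent of $\theta$. The involutions on the edges of the ball are independent, which proves the claim. ∎

THEOREM 2. *There is $c>0$ with the following property. For every profile, every $\Lambda\ge1$ and every $\delta\in(0,\frac12]$ there is a space $\Omega$ on which every functional with $b_\tau(T)\le cH(\Lambda)$ satisfies*
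$$\omega_\tau(T,\delta)\ge c\,\delta^{1/2}/I(\Lambda).$$

PROOF. Use Lemma 6 with $A_i=H(i\delta^{1/2}/2)$ and $M=\lceil2\Lambda\delta^{-1/2}\rceil$. Then $\sum_{i<M}1/A_i\le1+2\delta^{-1/2}I(\Lambda)$, so
$$R\ge H(\Lambda),\qquad\eta\gtrsim\delta^{1/2}/I(\Lambda).$$
It suffices to verify the hypotheses of Lemma 5 with $C_2\lesssim1$. Take $B$ and $\xi$ from Lemma 7. The numbers $D$ and $L$ will be chosen large, with everything else fixed.

*The graph.* Fix a vertex $v_0$ of $B$. The vertices of $\Gamma$ are the pairs $(v,z)$, where $z$ is a set of edges of $B$ whose vertices of odd degree form the set $\{v\}\triangle\{v_0\}$. For each edge $e=\{v,v'\}$, join $(v,z)$ to $(v',z\triangle\{e\})$. This graph is finite and $D$-regular.

Let $J$ contain each edge of $B$ with probability $\delta$, independently of the other edges and of $\xi$. Fix $b=(v,z)$. For $b'=(v',z')$ put $W=z\triangle z'$ and
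$$n(b')=\min\Big\{L,\ \max_{e\in J\cap W}\big(1+\operatorname{dist}(v',e)\big)\Big\}.$$
Here the empty maximum is 0, and the distance to an edge is the distance to its nearer end. The function $n$ has three properties.

- It changes by at most 1 along each edge of $\Gamma$.
- If $n(b')=0$, it rises to 1 exactly along the edges at $v'$ which belong to $J$.
- If $0<n(b')<L$, it rises along at least $D-1$ edges. Indeed, if $e^*$ attains the maximum, then by the girth assumption all edges at $v'$ but one are different from $e^*$ and lead away from it.

*The distributions.* Put $k(n)=(1-(n+1)/L)_+$. For adjacent $b'=(v',z')$ and $b''=(v'',z'')$ define
$$X_b(b',b'')=\begin{cases}a(\xi(v'),\xi(v''))&\text{if }n(b')=n(b'')=0,\\ \eta\,k(n(b'))&\text{if }n(b'')=n(b')+1,\\ 0&\text{if }n(b')=n(b'')>0,\end{cases}$$
and complete by antisymmetry. Let $G_b$ be the law of $X_b$, and $F_b$ its law under $P_0=P(\,\cdot\mid\xi(v)=0)$.

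The flow $X_b$ depends on $b$ only through $z\cap J$. So the flows of two adjacent vertices coincide unless the edge of $B$ between them belongs to $J$. Together with $\nu_0\ge1-\varepsilon$, this proves (c).

*Concentration of $n$.* Fix $b'$ and write $n=n(b')$. Let $n^*\ge n$ be the nonrandom number obtained by replacing $J\cap W$ by $W$ in its definition. The vertices of odd degree in $W$ form $\{v\}\triangle\{v'\}$, so there are two cases.

If $W$ has no cycle, it is a path from $v'$ to $v$, possibly empty. Its first $n^*$ edges have $1+\operatorname{dist}(v',e)=1,\dots,n^*$.

If $W$ contains a cycle, this cycle leaves the ball of radius $2L$ around $v'$. At least $L$ of its edges are then at distance at least $L$ from $v'$, and $n^*=L$.

In both cases $P\{n\le n^*-j\}\le(1-\delta)^j$ for $j\ge1$. Therefore
$$\mathbb E|k(n)-k(n^*)|\le1/(\delta L). \tag{8}$$

*The edge coordinates.* Put $U=\delta^{1/2}\xi(v')1\{n=0\}$. If $W$ is empty, then $U=0$ under $P_0$. If $W$ is a path of length $s$, with $1\le s\le L$, then Lemma 6(iii) gives, for $1\le i\le M$,
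$$P_0\{U\ge i\delta^{1/2}\}\le(1-\delta)^s\cdot2e^{-i^2/(2s)}\le2e^{-i\delta^{1/2}} .$$
In all other cases $|W|\ge L$ and $P_0\{n=0\}\le e^{-\delta L}$, so the same bound holds for large $L$. Thus $P_0\{U\ge t\}\le2e^{-t}$ for all $t$, and $\mathbb E_0e^{U/2}\le3$. The definition of $H$ gives
$$\mathbb E_0\,H(U/2)^p\le3h(p)^p. \tag{9}$$
Since $\eta\le1$, we have $|X_b(b',b'')|\le H(U/2)$. This proves (a) for the edge coordinates.

*The divergence coordinates.* If $n>0$, the third property of $n$ and $k(L-1)=k(L)=0$ give $|\operatorname{div}X_b(b')-\eta k(n)|\le2\eta/D$. If $n=0$, the divergence equals
$$\frac1D\sum_{e=\{v',v''\}}\Big[1\{e\in J\}\,\eta k(0)+1\{e\notin J\}\,a(\xi(v'),\xi(v''))\Big].$$
Consider this average without conditioning on $n$. Given $\xi(v')$, its terms are independent and bounded by $R$, with mean $\eta[\delta k(0)+(1-\delta)d(\xi(v'))]$. Its conditional variance is at most $R^2/D$. Combining this with (8) and $P_0\le2P$, we obtain
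$$\frac R\eta\operatorname{div}X_b(b')=R\,k(n^*)-\frac{(1-\delta)R}{\nu_M}\,1\{n=0,\ \xi(v')=M\}+r .$$
Here $|r|$ has a bound independent of $D$ and $L$, and $\mathbb E_0|r|\to0$ as $D,L\to\infty$, uniformly in $b$ and $b'$.

Because $h(p)\to\infty$, we can choose $D$ and $L\ge8$ so that $\mathbb E_0|r|\le R/8$ and, under $P_0$, $\|r\|_p\le h(p)$ for all $p$. The first term on the right is constant. The second is at most $(4/\varepsilon)H(U/2)$ in absolute value. So (9) completes the proof of (a).

For $b'=b$ we have $n^*=0$, and the second term vanishes under $P_0$. The mean is then at least $R(1-\frac18-\frac18)$, which is (b). ∎

THEOREM 3. *For every profile and all $0<\delta\le\beta$,*
$$\omega_\tau^*(\delta)\asymp\frac{\delta^{1/2}}{\sum_{2\le p\le\delta^{-1/2}}1/h(p)} .$$

PROOF. Take $\Lambda=\delta^{-1/2}>2$. By Lemma 1 the right side has the order $\delta^{1/2}/I(\Lambda)$, and Theorem 1 gives the upper bound. Let $T$ be Fisher consistent on the space of Theorem 2. Either that theorem applies to $T$, or $b_\tau(T)>cH(\Lambda)$. In the second case (2) and (1) give
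$$\omega_\tau(T,\delta)\ge c\,\delta H(\Lambda)\ge c\,\delta\Lambda/I(\Lambda)=c\,\delta^{1/2}/I(\Lambda).\qquad∎$$

COROLLARY 1. *For each of the two distances, $\omega^*_\rho(\delta)=o(\delta^{1/2})$ as $\delta\to0$ if and only if $\sum_p1/h(p)=\infty$. Otherwise the order is exactly $\delta^{1/2}$.*

PROOF. If the series converges, use Theorem 3, $\omega_\tau^*\le\omega^*_\pi$ and (6). If it diverges, Cauchy's condensation test shows that it also diverges for the profile $\max\{h(p),p/2\}$. This profile has a larger model and $\lambda\le2$. Apply Theorem 1 to it with $\Lambda=\delta^{-1/2}$. ∎

Since $h$ is monotone, the condition is equivalent to $\sum_k1/h(2k)=\infty$. This is Carleman's condition for the moment bounds $h(2k)^{2k}$.

COROLLARY 2. *Fix a profile. Let a functional $T_\Omega$ be given on each space, with $\sup_\Omega b_\tau(T_\Omega)<\infty$. Then there is $c'>0$ such that $\sup_\Omega\omega_\tau(T_\Omega,\delta)\ge c'\delta^{1/2}$ for all $\delta\le\frac12$.*

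PROOF. Since $H$ is unbounded, Theorem 2 applies with one $\Lambda$ for all $\delta$. ∎

By (2), the hypothesis holds for any Fisher consistent family with a common finite modulus. So if the functional may not depend on $\delta$, the best uniform order as $\delta\to0$ is $\delta^{1/2}$ for every profile. It is attained by (6).

**6. The effect of rounding.** In the Prokhorov distance every observation may move a little at each step. This lets the large values of a flow fade with the distance from $b$, and gives a stronger counterexample when the tails are light.

THEOREM 4. (i) *If $h(p)\ge p/2$ for all $p$, then $\omega^*_\pi(\delta)\asymp\omega^*_\tau(\delta)$ for $\delta\le\beta$.*

(ii) *If $h(p)=(p/2)^{1/\alpha}$ with $\alpha>1$, then*
$$\omega_\pi^*(\delta)\asymp\delta^{\alpha/(\alpha+1)}\qquad(\delta\to0),$$
*with constants depending on $\varepsilon$ and $\alpha$.*

PROOF. Part (i) follows from Theorems 1 and 3, since $\lambda=2$.

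For the upper bound in (ii), put $\Lambda=\lceil\delta^{-\alpha/(\alpha+1)}\rceil$ and enlarge the model by setting $h(p)=\infty$ for $p>\Lambda$. For the new profile,
$$\lambda=\Lambda/h(\Lambda)\asymp\delta^{-(\alpha-1)/(\alpha+1)},\qquad I(\Lambda)\ge\lambda/e .$$
Theorem 1 gives a modulus $\lesssim(\delta/\lambda)^{1/2}+\delta h(\Lambda)\asymp\delta^{\alpha/(\alpha+1)}$.

For the lower bound use Lemma 6 with $M=\lceil1/\delta\rceil$ and $A_i=\max\{1,(\delta i^2)^{1/(\alpha+1)}\}$. Since $2/(\alpha+1)<1$, formula (7) gives
$$R\asymp\delta^{-1/(\alpha+1)},\qquad\eta\gtrsim\delta^{\alpha/(\alpha+1)} .$$
Once the hypotheses of Lemma 5 are verified with $C_2\lesssim1$, that lemma and (2) give $\omega_\pi(T,\delta)\gtrsim\min\{\eta,\delta R\}$ for every Fisher consistent $T$, as required.

*The distributions.* Let $\Gamma$ be the graph $B$ of Lemma 7, with $L\ge R/\delta+3$ and $D$ large. Let $\bar a(v)$ be the average of $a(\xi(v),\xi(v'))$ over the $D$ neighbors $v'$ of $v$. By Lemma 6(ii),
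$$\mathbb E\big(\bar a(v)-\eta d(\xi(v))\big)^2\le R^2/D. \tag{10}$$
If $v$ is at distance $n<R/\delta$ from $b$, and $v'$ is a neighbor of $v$ at distance $n+1$ from $b$, put
$$X_b(v,v')=\eta\Big(1-\frac{\delta n}R\Big)_+d(\xi(v))+\Big(1-\frac{\delta n}{A_{\xi(v)}}\Big)_+\big[a(\xi(v),\xi(v'))-\bar a(v)\big]. \tag{11}$$
Complete by antisymmetry, and by zero on all other edges. Note that (11) itself vanishes for $n\ge R/\delta$. Let $G_b$ be the law of $X_b$, and $F_b$ its law under $P_0=P(\,\cdot\mid\xi(b)=0)$.

Since $\eta|d|\le1$,
$$|X_b(v,v')|\le1+2(A_{\xi(v)}-\delta n)_+\le3R. \tag{12}$$
The bracket in (11) has average zero over all neighbors of $v$, and (11) describes all edges at $v$ except at most one. Hence
$$\Big|\frac R\eta\operatorname{div}X_b(v)-(R-\delta n)_+\,d(\xi(v))\Big|\le\frac{6R^2}{\eta D}\le\delta \tag{13}$$
for all $v$, if $D$ is large. At $v=b$ there is no error, which gives (b).

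*The moments.* For $1\le n\le L$ put $U=\xi(v)^2/(2n)$; for other $n$ put $U=0$. By Lemma 6(iii), $P_0\{U\ge t\}\le2e^{-t}$. The inequality $(xy)^{1/(\alpha+1)}\le\max\{x,y^{1/\alpha}\}$, with $x=\delta n$ and $y=2U$, shows that under $P_0$
$$(A_{\xi(v)}-\delta n)_+\le1+(2U)^{1/\alpha}.$$
(For $n=0$ and $n>L$ this is trivial.) The right side has $L^p$ norm $\lesssim h(p)$. By (12) this controls the edge coordinates. It also controls the divergence coordinates, by (13), because $(R-\delta n)_+d(\xi(v))$ differs from the constant $(R-\delta n)_+$ by at most $(4/\varepsilon)(A_{\xi(v)}-\delta n)_+$. This is (a).

*The distances.* Let $b,b'$ be adjacent. Consider an edge other than $\{b,b'\}$ on which $X_b$ or $X_{b'}$ is not zero. By the girth assumption the same end of it is nearer to both $b$ and $b'$, and the two values of $n$ differ by 1. So (11) changes by at most $3\delta$. By (13), each divergence coordinate changes by at most $(4/\varepsilon+2)\delta$. On the remaining edge,
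$$(X_b-X_{b'})(b,b')=[\eta d(\xi(b))-\bar a(b)]+[\eta d(\xi(b'))-\bar a(b')].$$
By (10), for large $D$ this is at most $\delta$ in absolute value with probability at least $1-\delta$. So $\pi(G_b,G_{b'})\le\delta$ if $C_2\ge4/\varepsilon+2$. As $\nu_0\ge1-\varepsilon$, (c) follows. ∎

**7. Examples.** (i) The table lists orders as $\delta\to0$, with constants which may depend on the profile. The second column is the known bound at the model, $\min_p\delta^{1-1/p}h(p)$. The last two follow from Theorems 3 and 4 and Corollary 1.

| Profile | At the model | $\omega_\tau^*(\delta)$ | $\omega_\pi^*(\delta)$ |
|---|---|---|---|
| finite only for $p\le k$ | $\delta^{1-1/k}$ | $\delta^{1/2}$ | $\delta^{1/2}$ |
| $(p/2)^{1/\alpha}$, $\alpha<1$ | $\delta\log^{1/\alpha}(1/\delta)$ | $\delta^{1/2}$ | $\delta^{1/2}$ |
| $p/2$ (sub-exponential) | $\delta\log(1/\delta)$ | $\delta^{1/2}/\log(1/\delta)$ | $\delta^{1/2}/\log(1/\delta)$ |
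| $(p/2)^{1/2}$ (sub-Gaussian) | $\delta\log^{1/2}(1/\delta)$ | $\delta^{3/4}$ | $\delta^{2/3}$ |
| $(p/2)^{1/\alpha}$, $\alpha>1$ | $\delta\log^{1/\alpha}(1/\delta)$ | $\delta^{1-1/(2\alpha)}$ | $\delta^{\alpha/(\alpha+1)}$ |

Each further moment improves the bound at the model. In a neighborhood, for the worst norm, no finite number of moments gives a better order than the variance alone.

(ii) In the sub-Gaussian model $H(\Lambda)\asymp I(\Lambda)\asymp\Lambda^{1/2}$ for $\Lambda\ge1$. Suppose the bias is required to be at most $b_0$, where $b_0$ exceeds a suitable constant. Theorems 1 and 2 show that for $\delta\le b_0^{-4}$ the best uniform modulus in total variation has the order $\delta^{1/2}/b_0$. In this range, bias and modulus are inversely proportional.

(iii) Let $\Omega$ be Euclidean and the model sub-Gaussian. Here the bound $\delta^{3/4}$ survives rounding. Let $\gamma$ be the centered spherical normal law with variance $\beta^{-2}$. The coupling of Section 3 gives $\tau(G*\gamma,G'*\gamma)\le(1+\beta)\pi(G,G')$. Convolution with $\gamma$ preserves means and enlarges the moment bounds by a constant factor. Apply Theorem 1 for $\tau$ to $G*\gamma$, with a rescaled norm and with $(1+\beta)\varepsilon<\frac12$ in place of $\varepsilon$. For each small $\delta$ this gives a Fisher consistent functional with $\omega_\pi(T,\delta)\lesssim\delta^{3/4}$, in every dimension. So the exponent $\frac23$ of Theorem 4 cannot come from Euclidean spaces. We do not know whether $\frac34$ is the best exponent for them.
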